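# Multiclass ROC Analysis—The Least Number of Parameters in a Complete Descriptor

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Gallas, and Frey showed that the three-class performance of an ideal observer, nominally a function of five decision parameters, is determined by a receiver operating characteristic (ROC) surface with only two. We determine how far this reduction can go for every number of classes $N\ge3$. We consider families of decision tasks, parametrized by a closed cube, in which no two decisions of a task have identical utilities. A family is *complete* if its optimal operating points determine the likelihood ratio distributions of every system. We prove that the least number of parameters in a complete family is $N-1$ when the utilities are semialgebraic in the parameters. It is two when they are Lipschitz, smooth, or real analytic, and one under any prescribed modulus of continuity $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$. The main step shows that a curve of tasks of finite length identifies no system whose posterior probabilities have a density. Our examples use tasks in which only two decisions are ever made. Finally, no real analytic family with fewer than $N-1$ parameters determines performance with Hölder stability.

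**Keywords:** Cramér–Wold theorem; ideal observer; multiclass ROC analysis; three-class ROC analysis

## I. Introduction

A diagnostic system is usually evaluated before the prevalences and utilities of its eventual application are known. With two classes this causes no difficulty, because a single threshold sweeps out every optimal decision rule. With three classes the optimal rules depend on five parameters, and with $N$ classes on $N^2-N-1$ [2].

He, Gallas, and Frey [1] showed that most of these parameters are redundant for describing a three-class system. They proved that the 2-D surface of optimal sensitivities, if continuous and differentiable, determines the triplet of likelihood ratio distributions, and hence the performance on every task. Their result invites a further question. Could a well-chosen *curve* of tasks do the same? More generally, must the number of parameters grow with the number of classes?

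This work answers both questions. We first review the existing descriptors and the related uniqueness theorems. We then regard a descriptor as a parametrized family of tasks. In that setting we construct complete families and prove matching lower bounds. The answer is $N-1$, two, or one, according to how regularly the utilities depend on the parameters.

## II. Background

### A. General and Restricted ROC Analysis

General ROC analysis records the decision outcome fractions of the ideal observer for all utilities [2]. Restricted analyses impose relations among the utilities in order to obtain a surface that can be displayed [3], [4]. Under the equal error utility (EEU) assumption, the observer maximizes a weighted sum of sensitivities, which leaves $N-1$ parameters.

The uniqueness theorem of [1] concerns the EEU family. Its counterpart for general $N$ appears in extreme value theory, as the one-to-one correspondence between max-zonoids and spectral measures [5]. The same convex body underlies recent work on the volume under the ROC surface [6]. These results show that $N-1$ parameters suffice. We know of no earlier lower bound that covers all other choices of utilities.

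### B. Related Uniqueness Problems

A task with two decisions measures a half-space of posterior probabilities. Rényi [7] showed that infinitely many projections determine a compactly supported planar measure. Cuesta-Albertos, Fraiman, and Ransford [8] found the sharp condition on the directions in higher dimensions: they must not lie in a projective hypersurface. Our examples rest on that idea. The non-uniqueness part of [8] concerns full sets of parallel hyperplanes, whereas our lower bounds must handle polyhedral partitions whose walls translate and rotate together.

The closest precedent for our bound on curves is due to Vitushkin and Henkin [9]. For fixed continuous $q_j$ and continuously differentiable $\tau_j$, they proved that the sums $\sum_{j\le k} q_j\,g_j(\tau_j)$ are nowhere dense among continuous functions of two variables. Their theorem fails for Lipschitz $\tau_j$, by Fridman's form of Kolmogorov's superposition theorem [10]. We reach the Lipschitz endpoint by using the flatness of ideal observer decision boundaries.

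## III. Systems, Tasks, and Complete Descriptors

### A. Likelihood Ratio Distributions as a Single Measure

Fix $N\ge3$ and put $d=N-1$. Let $p=(p_1,\dots,p_N)$ be the posterior probability vector under equal prevalences. We use the coordinates
$$x=(x_1,y)=(p_1,\dots,p_d)\in\mathbb R\times\mathbb R^{d-1},$$
which range over a simplex $\Delta$. Every $p_i$ is an affine function of $x$.

The distribution $\mu$ of $x$ is Blackwell's standard measure [11]. It satisfies
$$\int p_i\,d\mu=1/N,\qquad i=1,\dots,N,\tag{1}$$
and the distribution of $x$ under Class $i$ is $Np_i\mu$. Conversely, any probability measure on $\Delta$ satisfying (1) arises from the class distributions $Np_i\mu$. We call such a measure a *system*. Since the likelihood ratios are $p_i/p_N$, knowing $\mu$ amounts to knowing their joint distribution under each class.

A system is *smooth* if it has a density whose extension by zero is $C^\infty$ on $\mathbb R^d$. Gaussian data with a common nonsingular covariance and affinely independent means give smooth systems, with densities positive inside $\Delta$.

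### B. Tasks and Operating Points

Fix a number $A\ge2$ of decisions; the usual choice is $A=N$. A *task* is a real $A\times N$ matrix $U$ with pairwise distinct rows. The entry $U_{ai}$ is the utility of decision $a$ under Class $i$, multiplied by the prevalence of that class.

The ideal observer maximizes $u_a(x)=\sum_iU_{ai}p_i$, breaking ties by the smallest index. This partitions $\mathbb R^d$ into decision regions $D_a(U)$. The *operating point* and the optimal expected utility are
$$O_{ai}(\mu,U)=N\int_{D_a(U)}p_i\,d\mu,\qquad V(\mu,U)=N\int\max_a u_a\,d\mu.\tag{2}$$

Distinctness of the rows means that no two decisions are interchangeable. It prevents a curve of finite length from hiding an infinite amount of boundary motion by scaling its utilities down to zero.

### C. Complete Families

An *$m$-parameter family* is a map $t\mapsto U(t)$ from $[0,1]^m$ to tasks. It is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities; continuity is not required in this case. The EEU family is an example. A family is *real analytic* if it extends analytically to a neighborhood of the cube.

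The *ROC set* of a system is
$$\mathcal R(\mu)=\{O(\mu,U(t)):t\in[0,1]^m\}.$$
As in [1], its points carry no parameter labels. The family is *complete* if $\mathcal R(\mu)=\mathcal R(\mu')$ implies $\mu=\mu'$.

Every point of $\mathcal R(\mu)$ is attained by some decision rule, and one of them is optimal for $U(t)$. Hence
$$V(\mu,U(t))=\max_{O\in\mathcal R(\mu)}\sum_{a,i}U_{ai}(t)O_{ai}.\tag{3}$$
To prove completeness, it is therefore enough to recover $\mu$ from the expected utilities.

To disprove completeness we exhibit a *twin* of $\mu$, meaning a different system with the same operating point for every $t$. Thus the lower bounds hold even when all outcome fractions and all parameter labels are disclosed.

## IV. Theory

We will establish the following statement.

**Claim—** *A complete semialgebraic family needs $N-1$ parameters, and a complete Lipschitz family needs two. Both numbers are attained, and the second bound fails for every weaker modulus of continuity.*

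We begin with two properties of operating points, then give the examples and the lower bounds. The precise theorem follows in Section IV-D.

### A. Properties of Operating Points

For $(s,v)\in[0,1]\times[0,1]^{d-1}$, let $T(s,v)$ be the task with
$$u_1=x_1+v\cdot y-s,\qquad u_2=0,\qquad u_a=-a\quad(a\ge3).$$
Its rows are distinct and depend affinely on $(s,v)$. Only the first two decisions are made, and
$$V(\mu,T(s,v))=N\int(x_1+v\cdot y-s)_+\,d\mu.\tag{4}$$
The next lemma is the moment argument of [7], [8].

**Lemma 1—** *Suppose that no nonzero polynomial vanishes on $Z\subset[0,1]^{d-1}$. Then the values (4) on $[0,1]\times Z$ determine $\mu$.*

*Proof.* On $\Delta$, the quantity $z=x_1+v\cdot y$ lies in $[0,1]$, and
$$\int_0^1s^n(z-s)_+\,ds=\frac{z^{n+2}}{(n+1)(n+2)}.$$
Hence the polynomial $v\mapsto\int(x_1+v\cdot y)^{n+2}d\mu$ is known on $Z$, and therefore everywhere. Its coefficients give all moments of $\mu$ of order $n+2$. The moments of orders zero and one follow from (1), and moments determine a measure on a compact set. ∎

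Call a bounded function $h$, vanishing outside $\Delta$, *invisible* to a family if
$$\int_{D_a(U(t))}p_i\,h\,dx=0\qquad\text{for all }a,i,t.\tag{5}$$

**Lemma 2—** *Let $h$ be invisible and not almost everywhere zero. If $\mu$ dominates a positive multiple of Lebesgue measure on $\{h\ne0\}$, then $\mu+\varepsilon h\,dx$ is a twin of $\mu$ for all small $\varepsilon>0$.*

*Proof.* The perturbed measure is nonnegative for small $\varepsilon$. Summing (5) over $a$ shows that (1) is preserved, and hence so is the total mass. By (2) and (5), the operating points are unchanged. ∎

### B. Complete Families With Few Parameters

By a *modulus weaker than Lipschitz* we mean a positive nondecreasing function $\omega$ on $(0,1]$ such that $\omega(r)\to0$ and $\omega(r)/r\to\infty$ as $r\to0$. An example is $r\log(e/r)$. A family *has modulus $\omega$* if $\|U(t)-U(t')\|\le C\omega(\|t-t'\|_\infty)$ for some $C$ and all $t\ne t'$.

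**Proposition 1—** *For every $N\ge3$ there exist:*

1. *a complete affine family with $N-1$ parameters;*
2. *a complete real analytic family with two parameters;*
3. *a complete one-parameter family with any prescribed modulus weaker than Lipschitz;*
4. *a Lipschitz one-parameter family whose ROC sets distinguish any two smooth systems.*

*Proof of 1 and 2.* For the first part, use all the tasks $T(s,v)$ and apply Lemma 1.

For the second, choose positive numbers $b_2,\dots,b_d$ that are linearly independent over the rationals, and use
$$U(s,r)=T\big(s,(e^{-b_2r},\dots,e^{-b_dr})\big).$$
Distinct monomials in $v$ become exponentials in $r$ with distinct rates, and these are linearly independent. Lemma 1 applies again.

*Proof of 3.* We construct curves $\gamma_n$ in the $(s,v)$ cube with Lipschitz constants at most $5^n$, starting from $\gamma_0(t)=(t,0)$.

Put $\eta(\delta)=\sup_{0<r\le\delta}r/\omega(r)$. This is finite and tends to zero with $\delta$. Choose $\delta_n\le2^{-n-1}$, the reciprocal of an integer, so that
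$$6\cdot5^n\,\eta(\delta_n)\le2^{-n}.$$
Let $z_n$ be the vector of length $\delta_n$ in the positive direction of the $j(n)$th coordinate of $v$, where $j(n)$ cycles through those $d-1$ coordinates.

Divide $[0,1]$ into intervals of length $\delta_n$. On each such interval $[a,b]$, let $\gamma_{n+1}$ make five moves of equal duration:

- go straight from $\gamma_n(a)$ to $\gamma_n(a)+z_n$;
- follow $\gamma_n+z_n$ from $a$ to $b$;
- go straight to $\gamma_n(b)$;
- follow $\gamma_n$ backward from $b$ to $a$;
- follow $\gamma_n$ forward from $a$ to $b$.

The new curve has Lipschitz constant at most $5^{n+1}$. Its image is the union of the old image and the translate of that image by $z_n$. It stays in the cube because $\sum\delta_n\le1$.

The difference $g_n=\gamma_{n+1}-\gamma_n$ vanishes at the division points, so
$$|g_n(t)-g_n(t')|\le6\cdot5^n\min(|t-t'|,\delta_n)\le2^{-n}\omega(|t-t'|).$$
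Thus $\gamma_n$ converges uniformly to a curve $\gamma$ with modulus $\omega$. The images increase, so the compact image of $\gamma$ contains all of them. In particular it contains $[0,1]\times Z$, where
$$Z=\prod_j\{\delta_n:j(n)=j\}.$$
No nonzero polynomial vanishes on a product of infinite sets. By Lemma 1, $T\circ\gamma$ is complete.

*Proof of 4.* Enumerate the rational points $(s_n,v_n)$ of the cube. To the segment $[0,1]\times\{0\}$ attach the segments $\{(s_n,rv_n):0\le r\le2^{-n}\}$. Their total length is finite. Traversing the base segment, and going out and back along each attached segment, gives a Lipschitz curve $\gamma$.

Suppose two smooth systems have the same ROC set for $T\circ\gamma$, and let $h$ be the difference of their densities. By (3) and (4), the smooth function
$$G(s,v)=\iint z_+\,h(z+s-v\cdot y,y)\,dz\,dy$$
vanishes on $\gamma$. For rational $s$, each homogeneous Taylor term of $G(s,\cdot)$ at zero therefore vanishes at every rational $v$ in the cube. By continuity, $\partial_v^\alpha G(s,0)=0$ for all $\alpha$ and all $s\in[0,1]$.

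Put $M_\alpha(s)=\int y^\alpha h(s,y)\,dy$. Since $\partial_s^2G=\int h(s-v\cdot y,y)\,dy$,
$$0=\partial_s^2\partial_v^\alpha G(s,0)=(-1)^{|\alpha|}M_\alpha^{(|\alpha|)}(s).$$
The function $M_\alpha$ is smooth on $\mathbb R$ and supported in $[0,1]$, so it is zero. All moments of $h(s,\cdot)$ vanish, and $h=0$. ∎

### C. Lower Bounds on the Number of Parameters

**Proposition 2—** *Let $U$ be a Lipschitz one-parameter family. Every Borel set $E_0\subset\Delta$ of positive volume carries a nonzero invisible function. Consequently, every system with a nonzero absolutely continuous part has a twin.*

After parametrization by arc length, this covers every continuous curve of tasks of finite length. Part 4 of Proposition 1 shows that the twin of a smooth system cannot always be smooth.

The invisible function is constructed in Appendix I. Finite length forces almost every posterior vector to meet a decision boundary only finitely often. On a suitable set of positive volume, the boundaries then form finitely many families of flat slices. We show that the functions measured by these slices span a proper closed subspace of $L^2$. The last sentence of the proposition follows from Lemma 2, with $E_0$ a set on which the density of the absolutely continuous part is bounded below.

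**Proposition 3—** *Let $U$ be a semialgebraic family with $m<N-1$ parameters. Every open ball in $\Delta$ supports a nonzero invisible $C^\infty$ function. Consequently, every smooth system has a smooth twin.*

Appendix II proves this by finding one differential operator in $x$ that annihilates $p_i\mathbf 1_{D_a(U(t))}$ for all $a,i,t$ at once. Lemma 2 again supplies the twin.

### D. Theorem of Minimal Dimension and Corollary on Three-Class ROC Analysis

**Theorem of Minimal Dimension—** *Let $N\ge3$ and $A\ge2$. Among families of $A\times N$ utility matrices with distinct rows, parametrized by a closed cube, the least number of parameters in a complete family is as follows.*

| Dependence of the utilities on the parameters | Least number |
|---|---|
| Affine, polynomial, or semialgebraic | $N-1$ |
| Real analytic, $C^k$ ($1\le k\le\infty$), or Lipschitz | $2$ |
| Any prescribed modulus weaker than Lipschitz | $1$ |

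*Proof.* Parts 1–3 of Proposition 1 give the upper bounds. Proposition 3 gives the first lower bound, and Proposition 2 gives the second. A single task is a constant curve, so it is never complete. ∎

**Corollary—** *For three classes, no curve of tasks of finite length is complete, even among systems with continuous and differentiable sensitivity surfaces. However, some continuous curve of tasks of Hausdorff dimension one is complete for all systems.*

*Proof.* Apply Proposition 2 to the uniform distribution on $\Delta$, with $\varepsilon$ small enough that the twin also has a positive density. For a system with a positive density, nonproportional EEU weights have optimal rules that disagree with positive probability. No sensitivity vector is then optimal for both sets of weights. Each point of the concave sensitivity surface with positive weights thus has a unique supporting plane, which gives differentiability.

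For the second statement, take $\omega(r)=r\log(e/r)$ in Proposition 1. The resulting nonconstant curve is Hölder continuous of every order below one, so its image has dimension one. ∎

For $N\ge4$, the saving offered by analytic families has a cost, which we establish in Appendix III.

**Proposition 4—** *Let $U$ be a real analytic family with $m<N-1$ parameters. There are smooth systems $\mu$ and $\mu_\lambda$ ($\lambda\ge1$), a task $U_*$, and $c>0$ such that, for every $r$,*
$$\sup_t\|O(\mu_\lambda,U(t))-O(\mu,U(t))\|\le C_r\lambda^{-r},\qquad V(\mu_\lambda,U_*)-V(\mu,U_*)=c\lambda^{-2}.$$

Thus no positive power of the error in the recorded operating points bounds the error in expected utility on $U_*$.

## V. Conclusion

The reduction in [1] from five parameters to two is optimal among Lipschitz families of tasks, whatever utilities are used in place of the EEU assumption. The Lipschitz condition is the exact limit of this statement, since every weaker modulus admits a complete curve.

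With more classes, the $N-1$ parameters of the sensitivity surface remain optimal among semialgebraic families. Two parameters suffice for a real analytic family, but any analytic family with fewer than $N-1$ loses Hölder stability.

These results concern exact ideal observer operating points. They do not provide a method for ranking systems or for analyzing finite reader studies.

## Appendix I

We construct the invisible function of Proposition 2. The letter $C$ denotes constants independent of $t$ and of the functions being estimated.

### A. Reduction to Finitely Many Families of Slices

For $a<b$, let $\ell_t^{ab}=u_a-u_b$ for the task $U(t)$. This affine function is nonzero, so it is nonconstant whenever it has a zero. Call $t$ a *tie time* of $x$ if $\ell_t^{ab}(x)=0$ for some pair. The decision at $x$ is constant between tie times.

A *chart* consists of a pair $(a,b)$, a closed interval $I\subset[0,1]$ with rational endpoints, and a coordinate whose coefficient in $\ell_t^{ab}$ does not vanish on $I$. Solving $\ell_t^{ab}=0$ for that coordinate gives a Lipschitz map
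$$\Psi:I\times[0,1]^{d-1}\to\mathbb R^d.$$
By compactness, finitely many charts account for all tie times of all points of $\Delta$. The area formula [12] states that
$$\int\sum_{z\in\Psi^{-1}(x)}g(z)\,dx=\int g\,|\det D\Psi|\,dz\qquad(g\ge0).\tag{A1}$$
Taking $g=1$ shows that almost every $x\in\Delta$ has finitely many tie times $\tau_1(x)<\dots<\tau_k(x)$. Outside a further null set, they lie in $(0,1)$.

For each such $x$, choose charts with disjoint intervals $I_j\ni\tau_j(x)$, such that the pair of the $j$th chart ties at $x$ at time $\tau_j(x)$. Let $H_j(t)$ be the hyperplane of that chart at time $t$. Record the following data:

- the number $k$ and the charts;
- the successive decisions $a_0,\dots,a_k$ between tie times;
- which of the hyperplanes $H_j(\tau_j(x))$ coincide;
- a positive rational lower bound on the angles between those that do not.

The last item exists because all these hyperplanes pass through $x$.

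There are countably many records. The set of points admitting a given record is Borel, and the $\tau_j$ are Borel on it, since having a tie time in a given closed interval is a closed condition. Hence some Borel set $E\subset E_0$ of positive volume has a common record.

For fixed $t$ and almost every $x\in E$,
$$\mathbf 1_{D_a(U(t))}(x)=\mathbf 1_{\{a_0=a\}}+\sum_{j=1}^k\big(\mathbf 1_{\{a_j=a\}}-\mathbf 1_{\{a_{j-1}=a\}}\big)\mathbf 1_{\{\tau_j(x)<t\}}.\tag{A2}$$
If $k=0$, any nonzero bounded function on $E$ orthogonal to the affine functions is invisible. Assume $k\ge1$.

Each point of $E$ has exactly one tie time in $I_j$. Therefore
$$\{x\in E:\tau_j(x)=t\}=E\cap H_j(t),\qquad t\in I_j.$$
We call these sets the *slices* of family $j$. By (A2), it suffices to find a nonzero bounded $h$ on $E$ that, for each $j$, is orthogonal to all bounded functions affine on every slice of family $j$.

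Indices whose hyperplanes coincide have the same slices. We retain one index from each such group.

### B. Geometry of the Slices

Every point of $E$ has exactly one preimage under the map $\Psi_j$ of the $j$th chart. Fix a bounded Borel version of its Jacobian. Then (A1) gives
$$\int_Eg\,dx=\int_{I_j}\int_Eg\,d\nu_{j,t}\,dt,\tag{A3}$$
where $\nu_{j,t}$ is a measure on $H_j(t)$ bounded by $C$ times surface measure.

Next, for retained indices $i\ne j$ and Borel sets $B,B'\subset[0,1]$,
$$|\{x\in E:\tau_i(x)\in B,\ \tau_j(x)\in B'\}|\le C|B||B'|.\tag{A4}$$
It is enough to check this for intervals. If the set contains a point $x_0$, the Lipschitz condition places the whole set within $C|B|$ of $H_i(\tau_i(x_0))$ and within $C|B'|$ of $H_j(\tau_j(x_0))$. The angle between these hyperplanes is bounded below and $\Delta$ is bounded, which proves (A4).

We now remove slices of small mass. Put $c=|E|/2$. Visit the families cyclically, infinitely often. At each visit to family $j$, delete every slice whose remaining $\nu_{j,t}$-mass is below $c$.

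A slice is empty after its first deletion. By (A3), the total volume deleted is therefore at most $c\sum_j|I_j|\le c$. A slice that is never deleted has limiting mass at least $c$, by continuity of finite measures from above. Replace $E$ by the limiting set. It has positive volume, (A2)–(A4) still hold, and every nonempty slice has mass at least $c$.

It follows that, for every nonempty slice and every affine function $q$,
$$\sup_{\Delta\cap H_j(t)}|q|^2\le C\int_Eq^2\,d\nu_{j,t}.\tag{A5}$$
To see this, normalize the supremum to one and let $\eta\le1/2$. If $|q|\le\eta$ somewhere in $\Delta\cap H_j(t)$, then the gradient of $q$ along the hyperplane has norm at least $1/(2\operatorname{diam}\Delta)$. The part of the slice where $|q|\le\eta$ thus has mass at most $C\eta$. For a fixed small $\eta$ this is at most $c/2$, and the integral in (A5) is at least $c\eta^2/2$.

### C. Projections Along the Slices

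For $f\in L^2(E)$, define $Q_jf$ on each slice of family $j$ as the least squares affine fit to $f$ with respect to $\nu_{j,t}$. This function is measurable, because in chart coordinates the Gram matrix is measurable in $t$ and is invertible by (A5). By (A3), $Q_j$ is an orthogonal projection. Its range $W_j$ contains all bounded functions that are affine on each slice of family $j$.

Put $F_j(t)=\int_E|f|\,d\nu_{j,t}$. For the fit $q$ on one slice, (A5) gives
$$\sup|q|^2\le C\int_E qf\,d\nu_{j,t}\le C\sup|q|\,F_j(t).$$
Hence
$$|Q_jf|\le C\,F_j\circ\tau_j.\tag{A6}$$
In particular, $Q_j$ is bounded on $L^\infty(E)$.

For $i\ne j$ and Borel $B\subset I_i$, (A3) and (A4) yield
$$\int_B\int_EF_j\circ\tau_j\,d\nu_{i,t}\,dt=\int_E\mathbf 1_B(\tau_i)F_j(\tau_j)\,dx\le C|B|\,\|f\|_1.$$
The inner integral on the left is therefore at most $C\|f\|_1$ for almost every $t$. Applying (A6) twice, we obtain
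$$\|Q_iQ_jf\|_\infty\le C\|f\|_1\le C\|f\|_2\qquad(i\ne j).\tag{A7}$$
On a finite measure space, an operator bounded from $L^2$ to $L^\infty$ is Hilbert–Schmidt on $L^2$. Thus $Q_iQ_j$ is compact.

### D. Construction of the Invisible Function

We use a closed-range argument familiar from additive regression [13]. Define
$$S:\bigoplus_jW_j\to L^2(E),\qquad S\big((w_j)_j\big)=\sum_jw_j.$$
Then $S^*f=(Q_jf)_j$, and $S^*S$ is the identity plus a compact operator. It is consequently bounded below on the orthogonal complement of its kernel, which is also the kernel of $S$. Hence $S$ has closed range.

This range is not all of $L^2(E)$. Otherwise $S^*$ would be bounded below, giving
$$\|f\|_2^2\le C\sum_j\|Q_jf\|_2^2\qquad\text{for all }f.\tag{A8}$$
Consider $\cos(n|x|^2)$ and $\sin(n|x|^2)$. Each hyperplane has dimension $d-1\ge1$, so $|x|^2$ maps its surface measure to an absolutely continuous measure. This is where $N\ge3$ is used.

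By the Riemann–Lebesgue lemma, the affine fits of both functions tend to zero on every slice. The fits are uniformly bounded by (A6), so they also tend to zero in $L^2(E)$. But the squared norms of the two functions sum to $|E|$, contradicting (A8).

Bounded functions are dense in $L^2(E)$, so some bounded $f$ lies outside the range of $S$. Write its orthogonal projection onto that range as $\sum_jw_j$, with $w_j\in W_j$, and set
$$h=f-\sum_jw_j.$$
Then $h\ne0$, and $Q_ih=0$ for every $i$. The latter equation reads
$$w_i=Q_if-\sum_{j\ne i}Q_iQ_jw_j.$$
By (A6) and (A7), each $w_i$ is bounded. Thus $h$ is bounded and orthogonal to every $W_j$. Extended by zero outside $E$, it is invisible. ∎

## Appendix II

We prove Proposition 3. The dimension count comes from Bernstein's work on complex powers of polynomials [14] and its use for elimination by Zeilberger [15]. We give the argument in full.

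### A. A Common Differential Equation

By the Tarski–Seidenberg theorem, the sets $\{(x,t):x\in D_a(U(t))\}$ are semialgebraic. Membership in them is therefore determined by the signs of finitely many polynomials $f_1,\dots,f_r$ in $(x,t)$. For $J\subset\{1,\dots,r\}$ put $f_J=\prod_{j\in J}f_j$, and let $D$ bound the degrees of these products.

Let $\lambda$ be an indeterminate, and let $\alpha,\beta$ be multi-indices in $x$ of order at most $n$. Repeated differentiation gives, on $\{f_J\ne0\}$,
$$x^\alpha\partial_x^\beta\big(p_i|f_J|^\lambda\big)=|f_J|^\lambda f_J^{-n}R^{iJ}_{\alpha\beta}(\lambda,x,t),$$
where $R^{iJ}_{\alpha\beta}$ is a polynomial of degree at most $1+n+nD$ in $(x,t)$.

Consider the identities
$$\sum_{\alpha,\beta}c_{\alpha\beta}(\lambda)R^{iJ}_{\alpha\beta}=0\qquad\text{for all }i,J.$$
They form a homogeneous linear system over $\mathbb R(\lambda)$. It has $\binom{n+d}{d}^2$ unknowns, a number of order $n^{2d}$, and at most $Cn^{d+m}$ equations. Since $m<d$, it has a nonzero solution for large $n$.

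Clear denominators and divide by the largest common power of $\lambda$. The operator
$$L_\lambda=\sum_{\alpha,\beta}c_{\alpha\beta}(\lambda)x^\alpha\partial_x^\beta$$
is then polynomial in $\lambda$, does not depend on $t$, and satisfies $L_0\ne0$. It annihilates $p_i|f_J|^\lambda$ on $\{f_J\ne0\}$ for all $i$ and $J$.

### B. Passage to the Decision Regions

Fix $t$. Let $J$ consist of those $j$ for which $f_j(\cdot,t)$ is not identically zero, and put $f=f_J(\cdot,t)$. The zero set of $f$ has measure zero, and the indicator of $D_a(U(t))$ is locally constant off that set.

For real $\lambda>n+1$, the function $\mathbf 1_{D_a(U(t))}\,p_i|f|^\lambda$ is $C^n$ on $\mathbb R^d$, and its derivatives through order $n$ vanish on $\{f=0\}$. It is therefore annihilated by $L_\lambda$ everywhere. Integration by parts gives
$$\int_{D_a(U(t))}p_i|f|^\lambda\,L_\lambda^*\varphi\,dx=0\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^d),\tag{A9}$$
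where $L_\lambda^*$ is the formal transpose.

The left side is holomorphic for $\operatorname{Re}\lambda>0$, so (A9) holds for every $\lambda>0$. Letting $\lambda\downarrow0$ and using dominated convergence, we find that $h=L_0^*\varphi$ satisfies (5).

Finally, $L_0^*$ is a nonzero operator with polynomial coefficients, so it cannot annihilate every test function in a ball. We may thus choose $\varphi$ supported in the given ball with $h\ne0$. ∎

## Appendix III

We prove Proposition 4. As in limited-data tomography [16], we use an oscillation whose direction is normal to none of the measured boundaries.

Call a nonempty solution set of any collection of the equations $u_a=u_b$ a *flat* of the task. The empty collection gives $\mathbb R^d$. Let $\Sigma\subset\mathbb R^{2d}$ consist of the pairs $(x,\xi)$ such that, for some $t$, the point $x$ lies on a flat of $U(t)$ and $\xi$ is orthogonal to that flat. For fixed $t$, these pairs form a set of dimension $d$.

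We use the following facts about sets defined by first-order formulas from polynomials and analytic functions restricted to compact cubes [17]. The union of such an $m$-parameter family of $d$-dimensional sets has dimension at most $m+d$. Also, such a set is nowhere dense if it has less than full dimension.

Since $m<d$, the set $\Sigma$ is nowhere dense. It is also invariant under scaling of $\xi$. We may therefore choose an open ball $B$ with closure in the interior of $\Delta$, a unit vector $\xi$, and $\theta>0$ such that
$$\big(B\times\{\xi':|\xi'-\xi|<\theta\}\big)\cap\Sigma=\varnothing.$$
For every flat $F$ meeting $B$, the component $\xi_F$ of $\xi$ parallel to $F$ then has length at least $\theta$. In particular, no such flat is a point.

The affine hull of each face of a closed decision polyhedron is a flat. For such a face $F$ meeting $B$, and $g\in C_c^\infty(B)$, the divergence theorem gives
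$$\mathrm i\lambda|\xi_F|^2\int_Fg\,e^{\mathrm i\lambda\xi\cdot x}=\sum_{F'}(\xi_F\cdot n_{F'})\int_{F'}g\,e^{\mathrm i\lambda\xi\cdot x}-\int_F(\xi_F\cdot\nabla g)\,e^{\mathrm i\lambda\xi\cdot x}.$$
Here $F'$ runs over the facets of $F$, with outward unit normals $n_{F'}$. The number of faces and their volumes within $B$ are bounded uniformly in $t$. Induction on $r$, for all faces simultaneously, yields
$$\Big|\int_Fg\,e^{\mathrm i\lambda\xi\cdot x}\Big|\le C_r\|g\|_{C^r}\lambda^{-r}.\tag{A10}$$

Let $x_0$ be the center of $B$ and put $\ell(x)=\xi\cdot(x-x_0)$. Choose $\chi\in C_c^\infty(B)$ with $\chi\ge0$ and $\chi(x_0)>0$, and define
$$h_\lambda=\lambda^{-2}\nabla^2\big(\chi\cos(\lambda\ell)\big).$$
These functions are uniformly bounded and orthogonal to all affine functions. Take a smooth system $\mu$ whose density is bounded below on $B$. For a fixed small $\varepsilon>0$, each $\mu_\lambda=\mu+\varepsilon h_\lambda\,dx$ is a smooth system.

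Each decision region agrees with its closed polyhedron up to a null set, so (A10) gives the asserted bound on the operating points.

Let $U_*$ have $u_1=\ell$, $u_2=0$, and $u_a=-a$ for $a\ge3$. The distributional Laplacian of $\ell_+$ is surface measure $\sigma$ on $\{\ell=0\}$. Hence
$$V(\mu_\lambda,U_*)-V(\mu,U_*)=N\varepsilon\lambda^{-2}\int_{\{\ell=0\}}\chi\,d\sigma,$$
and the last integral is positive. ∎
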